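\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}_\gamma}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proofin}[1]{\par\noindent\textup{Proof in Appendix~\ref{#1}.}\hfill$\square$}

\title{Unconditional Convergence and Exact Rates of a Difference-of-Convex Algorithm for Neural Network Parameter Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze DCON, the blockwise difference-of-convex algorithm of Tschernutter, Kraus, and Feuerriegel for training ReLU networks with one hidden layer. Its parameters were known to converge under four assumptions, at a rate governed by an unknown Kurdyka--{\L}ojasiewicz exponent. We prove convergence without any of these assumptions, even if only one convex program is solved per neuron and epoch. We also determine the rate. For all data, widths, and initial weights, a run either converges R-linearly, or its parameter error is of exact order $k^{-1/2}$ and its loss error is of exact order $k^{-2}$. The second case occurs, but only for targets in a null set. If ties at the kink of the ReLU are broken by coin flips, the limit is almost surely limiting-critical. With two further convex programs per neuron, it is almost surely a local minimizer of the network formed by its nonzero neurons.
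\end{abstract}

\section{Introduction}

Networks with a single hidden layer are a standard tool for regression on small and medium-sized datasets. With the activation $\sigma(\cdot)=\max(\cdot,0)$, their training problem is already nonconvex and nonsmooth. It is therefore not evident that the weights produced by a training method settle down, or how quickly they do so.

Given samples $(x_j,y_j)\in\R^n\times\R$, $j=1,\dots,m$, a width $N$, and $\gamma>0$, we consider
\begin{equation}
\min_{\alpha,W,b}\ \frac1m\sum_{j=1}^m\Big(y_j-\sum_{l=1}^N\alpha_l\,\sigma(\ip{w_l}{x_j}+b_l)\Big)^2
+\frac{\gamma}{m}\sum_{l=1}^N\Big(\alpha_l^2+\sum_{j=1}^m(\ip{w_l}{x_j}+b_l)^2\Big).
\tag{\textsf{PNN}}\label{eq:PNN}
\end{equation}
\citet{TKF} introduced the algorithm DCON for this problem. In each epoch, it updates the hidden neurons one at a time with the difference-of-convex (DC) functions algorithm, DCA, and then refits $\alpha$ by ridge regression. Their Theorem~1 states that the iterates have finite length and converge to a limiting-critical point, under the following assumptions.
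\begin{quote}
\begin{enumerate}
\item[(A1)] The data matrix, augmented by a column of ones, has full column rank.
\item[(A2)] Every call of DCA ends at a local minimizer of its subproblem. This can be enforced by restarts.
\item[(A3)] Every call of DCA converges within the iteration budget $\mathcal K$.
\item[(A4)] In every epoch, the multipliers at the kinks of each neuron satisfy certain inequalities after the remaining blocks have been updated.
\end{enumerate}
\end{quote}
They ask whether (A4) can be removed. Their rates are stated in terms of a Kurdyka--{\L}ojasiewicz (K{\L}) exponent, which they identify only when the limit avoids all kinks and has an invertible Hessian.

In this paper, we show that convergence needs none of the four assumptions, and we classify the rates that can occur. Our contributions are as follows.
\begin{quote}
\begin{enumerate}
\item Every run of DCON has finite length and converges, for all data and every budget $\mathcal K\ge1$ (Theorem~\ref{thm:conv}).
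\item The limit is limiting-critical under (A2) alone, even if (A2) holds only infinitely often for each neuron. With random tie-breaking, the same is true almost surely without (A2). A random trial step yields Fr\'echet criticality and local minimality in the nonzero neurons (Theorem~\ref{thm:crit}).
\item Every run is either R-linear or has errors of exact order $k^{-1/2}$ in the parameters and $k^{-2}$ in the loss. We characterize the slow runs and show that, for almost all targets, there are none (Theorem~\ref{thm:rates}).
\end{enumerate}
\end{quote}
Examples show that both rates occur, and that the original tie-breaking rule without restarts can stop at a noncritical point. Throughout, global convergence refers to convergence from every initialization. We do not claim that the limit is a global minimizer.

Section~\ref{sec:background} reviews earlier work. Sections~\ref{sec:problem} and~\ref{sec:algorithm} describe the problem and the algorithm. Section~\ref{sec:analysis} states the results, Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conclusion} discusses open questions. The proofs are collected in the appendix.

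\section{Background}\label{sec:background}

Two lines of research are relevant here: (i)~the convergence of DC methods and (ii)~the computation of K{\L} exponents.

\textbf{\emph{Convergence of DC methods:}} The analysis of \citet{TKF} uses the framework of \citet{ABS}, which requires a small subgradient at every iterate. For a single DC program $g-h$, \citet{LHP18} prove convergence of the whole DCA sequence for subanalytic data when one component has a locally Lipschitz gradient. \citet{LHP26} treat the case where $h$ is a finite maximum of smooth functions, by imposing a {\L}ojasiewicz inequality on each piece. We also argue piece by piece. In DCON, however, the decomposition differs between blocks and depends nonsmoothly on the other blocks. \citet{FMYS} study such multi-block DC functions, including ReLU networks. They bound the best stationarity residual among the first $k$ iterates, assuming that the convex parts are differentiable. In DCON, both parts are nonsmooth.

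The idea of reaching directional stationary points by trying nearly active pieces, possibly chosen at random, is due to \citet{PRA}. Our trial step is an instance of it, and we do not claim it as new. \citet{FY} use random perturbations instead and prove that all accumulation points are directional stationary.

\textbf{\emph{K{\L} exponents:}} The passage from an exponent to an upper bound on the rate is standard \citep{AB}. For a fixed activation pattern, a regularized ReLU network is a factorized group lasso \citep{PE}, and its Clarke stationary points correspond to solutions of subsampled convex programs \citep{WLP}. The closest result on exponents is that of \citet{OLPW}. They show that the Hadamard factorization of the lasso has exponent $1/2$ or $3/4$ at second-order stationary points, depending on strict complementarity. \citet{Ouyang} extends this to polyhedral composite problems, and \citet{JO} find the same two exponents at global minima in matrix factorization. We need an inequality for groups, and we need it at all critical points, since a run may approach a saddle point. Our proof uses the error bound of \citet{Hoffman}, in the tradition of \citet{LT}. We also use the projection of subgradients onto smooth strata \citep{BDLS} and a dimension count of the kind familiar from generic semialgebraic optimization \citep{DIL}.

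To our knowledge, these works give neither the convergence of DCON without (A4) nor an explicit rate for arbitrary data. Moreover, a K{\L} exponent only bounds the error from above. The matching lower bounds in Theorem~\ref{thm:rates} come from a separate analysis of the neurons that tend to zero.

\section{Optimization Problem}\label{sec:problem}

\subsection{Problem Statement}

Let $M\in\R^{m\times(n+1)}$ have rows $(x_j^T,1)$, and let $V\subseteq\R^m$ be its range. The objective depends on $(w_l,b_l)$ only through $z_l=M(w_l,b_l)\in V$. We write $\theta_l=(\alpha_l,z_l)$ and $\theta=(\theta_1,\dots,\theta_N)\in\Theta=(\R\times V)^N$, and use Euclidean norms. With $\sigma$ acting entrywise, set
\begin{equation}
f(\theta)=\sum_{l=1}^N\alpha_l\sigma(z_l),\qquad r(\theta)=y-f(\theta),\qquad
F(\theta)=\frac12\nm{r(\theta)}^2+\frac\gamma2\nm{\theta}^2 .
\end{equation}
The objective of \eqref{eq:PNN} equals $\frac2mF$. Under (A1), this is an invertible linear change of variables. Otherwise, neither the loss nor any subproblem determines the component of $(w_l,b_l)$ in $\ker M$, and we always take the solution of least norm, $(w_l,b_l)=M^+z_l$. With this convention, our statements on convergence, rates, and optimality carry over to the original weights.

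\subsection{Necessary Optimality Conditions}

Let $u$ be locally Lipschitz on $\Theta$. A vector $v$ belongs to the Fr\'echet subdifferential $\partial^Fu(\theta)$ if $u(\theta')\ge u(\theta)+\ip{v}{\theta'-\theta}+o(\nm{\theta'-\theta})$. The limiting subdifferential $\partial^Lu(\theta)$ consists of all limits of vectors $v^i\in\partial^Fu(\theta^i)$ with $\theta^i\to\theta$. We call $\theta$ \emph{Fr\'echet-critical} if $0\in\partial^FF(\theta)$ and \emph{limiting-critical} if $0\in\partial^LF(\theta)$. The first condition implies the second, and both hold at local minimizers.

For locally Lipschitz functions, $\partial^L(u_1+u_2)\subseteq\partial^Lu_1+\partial^Lu_2$ \citep[Exercise~10.10]{RW}. Consequently, if $u-\tilde u$ is $\lambda$-Lipschitz near $\theta$, then
\begin{equation}\label{eq:sumrule}
\dist(0,\partial^Lu(\theta))\le\dist(0,\partial^L\tilde u(\theta))+\lambda .
\end{equation}

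\section{DCON Algorithm}\label{sec:algorithm}

\subsection{Derivation of Subproblems}

We recall the decomposition of \citet[Proposition~2]{TKF} in our scaling. Fix all variables except $z_l$, and let $R=y-\sum_{i\ne l}\alpha_i\sigma(z_i)$. Up to a constant, $F$ is the following function of $z=z_l$:
\begin{equation}
\phi(z)=-\alpha_l\ip{R}{\sigma(z)}+\frac{\alpha_l^2}{2}\nm{\sigma(z)}^2+\frac\gamma2\nm z^2 .
\end{equation}
We have $-\alpha_lR=\beta^g-\beta^h$ with the nonnegative vectors
\begin{equation}\label{eq:beta}
\beta^g=\sigma(-\alpha_ly)+\sum_{i\ne l}\sigma(\alpha_l\alpha_i)\sigma(z_i),\qquad
\beta^h=\sigma(\alpha_ly)+\sum_{i\ne l}\sigma(-\alpha_l\alpha_i)\sigma(z_i).
\end{equation}
Hence $\phi$ is a DC function with concave part $-\ip{\beta^h}{\sigma(z)}$.

\subsection{Solution of Subproblems}

Let $\circ$ denote the entrywise product. For a \emph{slope vector} $\tau\in[0,1]^m$, define the surrogate
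\begin{equation}\label{eq:S}
\begin{aligned}
S_\tau(z)&=\phi(z)+\ip{\beta^h}{\sigma(z)-\tau\circ z}\\
&=\ip{\beta^g}{\sigma(z)}-\ip{\beta^h}{\tau\circ z}+\frac{\alpha_l^2}{2}\nm{\sigma(z)}^2+\frac\gamma2\nm z^2 .
\end{aligned}
\end{equation}
It satisfies $S_\tau\ge\phi$ and is $\gamma$-strongly convex. Its minimizer on $V$ is therefore unique and depends continuously on the coefficients $\beta^g$, $\beta^h$, and $\alpha_l^2$. The slope vectors that are active at $z$ form the set
\[
\T(z)=\{\tau\in[0,1]^m:\ \tau\circ z=\sigma(z)\}.
\]
Note that $\T(tz)=\T(z)$ for $t>0$, and that $\T(z')\subseteq\T(z)$ for all $z'$ close to $z$.

A \emph{DCA step} from $z$ chooses $\tau\in\T(z)$ and passes to the minimizer $z^+$ of $S_\tau$ on $V$. We call the step \emph{binary} if $\tau\in\{0,1\}^m$. Since $S_\tau(z)=\phi(z)$, strong convexity gives
\begin{equation}\label{eq:dca}
\phi(z^+)\le S_\tau(z^+)\le\phi(z)-\frac\gamma2\nm{z^+-z}^2 .
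\end{equation}
More generally, a \emph{move} is any change from $z$ to $z^+\in V$ with
\begin{equation}\label{eq:move}
\phi(z^+)\le\phi(z)-\frac\gamma4\nm{z^+-z}^2 .
\end{equation}

\subsection{Pseudocode}

\begin{definition}[Run of DCON]\label{def:run}
Fix $\mathcal K\ge1$ and $\theta^0\in\Theta$. A \emph{run} is a sequence $(\theta^k)_{k\ge0}$ in which epoch $k$ turns $\theta^k$ into $\theta^{k+1}$ as follows.
\begin{enumerate}
\item Visit each neuron once, in any order. A visit to neuron $l$ applies at least one and at most $\mathcal K$ moves to $z_l$. The first and the last move, which may coincide, are binary DCA steps.
\item Replace $\alpha$ by the minimizer of $F$ with respect to $\alpha$.
\end{enumerate}
\end{definition}

Algorithm~1 of \citet{TKF} is the case where the order is random and all moves are DCA steps with $\tau_j=1$ whenever $z_j=0$. Their restarts are intermediate DCA steps with other slope vectors. Thus every sequence covered by their theorem is a run. Definition~\ref{def:run} also allows DCA to be cut off before it has converged.

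For the criticality of the limit, and only for that, we consider three optional rules. All random draws use fresh randomness.
\begin{description}
\item[Restart rule.] For each neuron, infinitely many visits end at a local minimizer of the current function $\phi$. This is weaker than (A2).
\item[Coin rule.] In the first step of each visit, the entries $\tau_j$ with $z_j=0$ are independent fair coin flips.
\item[Trial rule.] Fix $\varepsilon>0$. Each visit begins with a binary DCA step, which leads to a point $z$. Draw $\tau_j$ by an independent fair coin if $|z_j|\le\varepsilon$, and put $\tau_j=\mathbf 1[z_j>0]$ otherwise. Pass to the minimizer $z^+$ of $S_\tau$ if it satisfies \eqref{eq:move}, and stay at $z$ if not. Finish with a binary DCA step.
\end{description}

\subsection{Computational Complexity}

Minimizing $S_\tau$ amounts to a convex quadratic program. With $\mathcal K=1$ and the coin rule, an epoch consists of $N$ such programs and one linear system. The trial rule needs $3N$ programs. By comparison, the budget for which \citet{TKF} guarantee (A3) is $2^m$, or $4^m$ with restarts, and their test for (A2) solves a max--min problem by branch and bound.

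\section{Convergence Analysis}\label{sec:analysis}

Along a run, $F$ does not increase. We write
\[
r^k=r(\theta^k),\qquad F_*=\lim_{k\to\infty}F(\theta^k),\qquad E_k=F(\theta^k)-F_*,\qquad \Delta_k=(E_k-E_{k+1})^{1/2}.
\]
The letter $C$ denotes positive constants that may change from line to line. They may depend on the problem and on the run or reference point under discussion, but never on $k$.

\subsection{Convergence Conditions}

The relative error condition of \citet{ABS} bounds $\dist(0,\partial^LF(\theta^{k+1}))$ by a multiple of the step length. It is false for general runs, as Section~\ref{sec:ex2} shows. We work instead with a finite family of polynomials on subspaces.

For $J\subseteq\{1,\dots,m\}$, let $V_J=\{v\in V:v_j=0\text{ for }j\in J\}$, and let $\Pi_J$ be the orthogonal projection of $\R^m$ onto $V_J$.

\begin{definition}[Pattern]
A \emph{pattern} $\omega=(D_l,J_l)_{l=1}^N$ consists of diagonal $m\times m$ matrices $D_l$ with entries in $\{0,1\}$ and sets $J_l\subseteq\{1,\dots,m\}$. We put
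\[
\Theta_\omega=\prod_{l=1}^N(\R\times V_{J_l}),\qquad f_\omega(\theta)=\sum_{l=1}^N\alpha_lD_lz_l,\qquad
P_\omega(\theta)=\frac12\nm{y-f_\omega(\theta)}^2+\frac\gamma2\nm\theta^2 .
\]
For $\theta\in\Theta_\omega$, we denote by $G_\omega(\theta)$ the norm of the gradient of the restriction of $P_\omega$ to $\Theta_\omega$.
\end{definition}

Our analysis rests on three conditions, all of which we prove.
\begin{quote}
\begin{enumerate}
\item[(C0)] Each $P_\omega$ satisfies a gradient inequality on $\Theta_\omega$ with an explicit exponent.
\item[(C1)] The decrease of the loss in an epoch controls all movement in that epoch.
\item[(C2)] A relative error bound holds for some $P_\omega$ at a point near the iterate, and passing to that point lowers the value by at most a second-order term.
\end{enumerate}
\end{quote}

\subsection{Proof of Convergence Conditions}

\subsubsection{(C0) Gradient Inequalities}

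We first describe the exceptional targets. Let $\mathcal Q$ be the finite set of all matrices $D\Pi_JD$, with $D$ and $J$ as in a pattern. Let $\Y$ be the closure of the set of all vectors $r+\sum_{i=1}^pt_iQ_ir$, where $0\le p<m$, $t\in\R^p$, $Q_0,\dots,Q_p\in\mathcal Q$, and $r\in\R^m$ satisfy
\begin{equation}\label{eq:Y}
\ip{r}{Q_ir}=\gamma^2\quad(0\le i\le p),\qquad Q_0r,\dots,Q_pr\text{ are linearly independent}.
\end{equation}
This set depends on the inputs and on $\gamma$, but not on $N$.

\begin{lemma}[Exceptional targets]\label{lem:Y}
The set $\Y\subseteq\R^m$ is closed, semialgebraic, and of dimension at most $m-1$. In particular, it has Lebesgue measure zero.
\proofin{app:Y}
\end{lemma}

\begin{proposition}[Gradient inequalities]\label{prop:loj}
Let $\omega$ be a pattern, and let $\bar\theta\in\Theta_\omega$ satisfy $G_\omega(\bar\theta)=0$. Put $\mathcal E(\theta)=|P_\omega(\theta)-P_\omega(\bar\theta)|+\nm{f_\omega(\theta)-f_\omega(\bar\theta)}^2$. There is a constant $C$ such that, for all $\theta\in\Theta_\omega$ close to $\bar\theta$,
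\begin{enumerate}
\item[(a)] $\mathcal E(\theta)\le C\,G_\omega(\theta)^{4/3}$;
\item[(b)] $\mathcal E(\theta)\le C\big(G_\omega(\theta)^2+\sum_{l:\,\bar\theta_l=0}\nm{\theta_l}^4\big)$;
\item[(c)] $\mathcal E(\theta)\le C\,G_\omega(\theta)^2$, provided that $y\notin\Y$.
\end{enumerate}
\proofin{app:loj}
\end{proposition}

Part (b) says that only neurons that vanish at $\bar\theta$ can spoil the exponent $1/2$. We will use it for the lower bounds as well.

\subsubsection{(C1) Sufficient Decrease Condition}

\begin{lemma}[Sufficient decrease]\label{lem:decrease}
The parameter vectors that occur in a run, including those within visits, form a bounded set. Any two that occur in epoch $k$, including $\theta^k$ and $\theta^{k+1}$, are at distance at most $2\sqrt{(N\mathcal K+1)/\gamma}\;\Delta_k$.
\proofin{app:decrease}
\end{lemma}

\subsubsection{(C2) Relative Error Condition}

If a DCA step crosses a kink, its slope vector is wrong at the new point, and the resulting error in the gradient need not be small. But the new point is then close to that kink. Projecting onto the kink removes the error from the gradient, and the first-order effect on the value has a favorable sign.

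\begin{proposition}[Relative error at a nearby point]\label{prop:shadow}
For every run and every $k$, there is a pattern $\omega_k$ with $f_{\omega_k}(\theta^{k+1})=f(\theta^{k+1})$ such that the orthogonal projection $\tilde\theta^k$ of $\theta^{k+1}$ onto $\Theta_{\omega_k}$ satisfies
\[
\nm{\tilde\theta^k-\theta^{k+1}}\le C\Delta_k,\qquad G_{\omega_k}(\tilde\theta^k)\le C\Delta_k,\qquad
F(\theta^{k+1})\le P_{\omega_k}(\tilde\theta^k)+C\Delta_k^2 .
\]
\proofin{app:shadow}
\end{proposition}

\subsection{Global Convergence}

\begin{theorem}[Unconditional convergence of DCON]\label{thm:conv}
Let the data, the width $N$, the parameter $\gamma>0$, the budget $\mathcal K\ge1$, and the initial point be arbitrary. Every run satisfies $\sum_k\nm{\theta^{k+1}-\theta^k}<\infty$ and converges to a point $\theta^*$. Moreover,
\[
F(\theta^k)-F(\theta^*)=O(k^{-2}),\qquad \nm{\theta^k-\theta^*}=O(k^{-1/2}).
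\]
\proofin{app:conv}
\end{theorem}

Once convergence is known, criticality can be checked for each neuron separately and along a subsequence. This is why weak rules suffice.

\begin{theorem}[Optimality of the limit]\label{thm:crit}
Let $\theta^*$ be the limit of a run.
\begin{enumerate}
\item[(a)] Under the restart rule, $\theta^*$ is limiting-critical.
\item[(b)] Under the coin rule, $\theta^*$ is almost surely limiting-critical.
\item[(c)] Under the trial rule, $\theta^*$ is almost surely Fr\'echet-critical and a local minimizer of $F$ on the subspace $\{\theta\in\Theta:\theta_l=0\text{ whenever }\theta_l^*=0\}$.
\end{enumerate}
\proofin{app:crit}
\end{theorem}

Theorems~\ref{thm:conv} and~\ref{thm:crit}(a) give the full conclusion of \citet[Theorem~1]{TKF} without (A1), (A3), and (A4). With the coin rule, that conclusion holds almost surely without any of (A1)--(A4).

\subsection{Convergence Rates}

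We call neuron $l$ \emph{vanishing} if $\theta_l^*=0$. A vanishing neuron is \emph{slow} if $z_l^k\ne0$ for all $k\ge1$ and $|\alpha_l^k|/\nm{z_l^k}\to1$. Let $r^*=r(\theta^*)$.

\begin{proposition}[Vanishing neurons]\label{prop:vanish}
If a vanishing neuron $l$ is not slow, then $\theta_l^k\to0$ R-linearly. If it is slow, then $|\alpha_l^{k+1}|/|\alpha_l^k|\to1$ and, for large $k$,
\begin{equation}\label{eq:slow}
\frac{|\alpha_l^{k+1}|}{|\alpha_l^k|}\ge1-C\big(\Delta_k+\nm{r^k-r^*}+|\alpha_l^k|^2\big).
\end{equation}
\proofin{app:vanish}
\end{proposition}

We write $a_k\asymp b_k$ if $C^{-1}b_k\le a_k\le Cb_k$ for all large $k$.

\begin{theorem}[Exact rates]\label{thm:rates}
For every run, exactly one of the following holds.
\begin{enumerate}
\item[(L)] There is a $\lambda\in(0,1)$ with $\nm{\theta^k-\theta^*}=O(\lambda^k)$ and $F(\theta^k)-F(\theta^*)=O(\lambda^{2k})$.
\item[(S)] $\nm{\theta^k-\theta^*}\asymp k^{-1/2}$ and $F(\theta^k)-F(\theta^*)\asymp k^{-2}$.
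\end{enumerate}
Case (S) holds if and only if some neuron is slow. If $y\notin\Y$, then (L) holds for every width, every initialization, and every run.
\proofin{app:rates}
\end{theorem}

In particular, for arbitrary data, a run converges R-linearly whenever its limit has no zero neuron. The limit may lie on kinks and need not be isolated among the critical points.

Finally, we bound the exponent that was left open in the original analysis.

\begin{proposition}[K{\L} exponent of the loss]\label{prop:KL}
For every $\bar\theta\in\Theta$, the inequality
\begin{equation}\label{eq:KL}
|F(\theta)-F(\bar\theta)|^{\xi}\le C\dist(0,\partial^LF(\theta))
\end{equation}
holds near $\bar\theta$ with $\xi=3/4$. If $\bar\theta$ is limiting-critical, it fails for every $\xi<1/2$, even when restricted to points with $F(\theta)>F(\bar\theta)$.
\proofin{app:KL}
\end{proposition}

Propositions~13--15 of \citet{TKF} deduce finite or superlinear convergence from an exponent below $1/2$. Proposition~\ref{prop:KL} shows that this hypothesis is never met by \eqref{eq:PNN}.

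\section{Examples}\label{sec:examples}

In both examples, $n=N=\gamma=1$ and (A1) holds.

\subsection{Both Rates Occur}

Take the inputs $(0,1)$, so that $V=\R^2$. Let $y=\lambda u$, where $u$ is a unit vector with positive entries and $0<\lambda\le1$. Start from $\alpha^0>0$ and a vector $z^0$ with positive entries. Then $\beta^g=0$ and $\tau=(1,1)$ throughout. With $T(t)=\lambda t/(1+t^2)$, the original algorithm gives
\[
z^{k+1}=T(\alpha^k)\,u,\qquad \alpha^{k+1}=T(T(\alpha^k)).
\]
No iterate lies on a kink, and (A1)--(A4) all hold for $\mathcal K\ge2$. The limit is $0$.

If $\lambda<1$, then $\alpha^{k+1}/\alpha^k\to\lambda^2$. Convergence is thus linear, and no faster, on an open set of targets. If $\lambda=1$, then $T(t)^{-2}=t^{-2}+2+t^2$, so $\alpha^k\sim(4k)^{-1/2}$ and
\[
F(\theta^k)-F(0)=\tfrac12(\alpha^k)^2\nm{z^k}^2+\tfrac12\big(\alpha^k-\nm{z^k}\big)^2\sim\frac1{32k^2}.
\]
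Hence the rates of Theorem~\ref{thm:conv} cannot be improved, even under the original assumptions.

\subsection{A Noncritical Fixed Point}\label{sec:ex2}

Take the inputs $(0,0,3,4)$ and the targets $y=(1,-1,-\frac25,\frac{14}5)$. Consider $(\alpha,w,b)=(1,\frac15,0)$, where $z=(0,0,\frac35,\frac45)$ and $r=(1,-1,-1,2)$. The first two samples contribute $1+\alpha^2\sigma(b)^2$ to $\frac12\nm r^2$. So $F$ is continuously differentiable near this point, and
\[
\partial_\alpha F=0,\qquad\partial_wF=0,\qquad\partial_bF=\tfrac25 .
\]
The original tie-breaking rule takes $\tau=(1,1,1,1)$. Since $\beta^h=(1,0,0,\frac{14}5)$, we have $S_\tau=\phi+\sigma(-b)$ nearby. The derivative of $S_\tau$ in a direction $(\dot w,\dot b)$ is $\frac25\dot b+\sigma(-\dot b)\ge0$. The point is therefore fixed by DCON without restarts, for every $\mathcal K$, although it is not limiting-critical. Some rule such as those in Theorem~\ref{thm:crit} is thus necessary.

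\section{Conclusions and Future Work}\label{sec:conclusion}

We have shown that DCON always converges, and that each run is either R-linear or has one specific polynomial rate. A single convex program per neuron and epoch, with random tie-breaking, suffices for an almost surely limiting-critical limit.

Two limitations suggest further work. First, our rates are asymptotic, and their constants depend on the run. We do not bound the time that a run may spend near saddle points. Second, as in the original analysis, all quadratic programs are solved exactly. It would be useful to know how accurately they must be solved for the two cases of Theorem~\ref{thm:rates} to persist.

\appendix

\section{Convergence Conditions}

\subsection{Proof of Lemma~\ref{lem:Y}}\label{app:Y}

Fix $p$ and $Q_0,\dots,Q_p$. These matrices are symmetric, so the gradient of $r\mapsto\ip r{Q_ir}$ is $2Q_ir$. The set of $r$ satisfying \eqref{eq:Y} is therefore empty or a semialgebraic manifold of dimension $m-p-1$. Its product with $\R^p$ has dimension at most $m-1$. Polynomial images, finite unions, and closures of semialgebraic sets are semialgebraic, and these operations do not increase the dimension \citep[Sections~2.2 and~2.8]{BCR}. \qed

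\subsection{Proof of Proposition~\ref{prop:loj}}\label{app:loj}

We work in $\Theta_\omega$ and write $P=P_\omega$ and $G=G_\omega(\theta)$. All gradients are taken in this subspace.

\emph{Step 1: An exact expansion.} Put $\bar r=y-f_\omega(\bar\theta)$, $\mu_l=\Pi_{J_l}D_l\bar r$, and $e=f_\omega(\theta)-f_\omega(\bar\theta)$. Let $H$ be the symmetric block diagonal operator with blocks
\[
H_l(\alpha,z)=(\gamma\alpha-\ip{\mu_l}z,\ \gamma z-\alpha\mu_l).
\]
Then $\ip\theta{H\theta}=\gamma\nm\theta^2-2\ip{\bar r}{f_\omega(\theta)}$. Expanding $\nm{\bar r-e}^2$ shows that $P(\theta)-\frac12\nm e^2-\frac12\ip\theta{H\theta}$ is constant. As $\bar\theta$ is critical, $H\bar\theta=0$. Hence
\begin{equation}\label{eq:expansion}
P(\theta)-P(\bar\theta)=\tfrac12\nm e^2+\tfrac12\ip\theta{H\theta},\qquad
\nabla P(\theta)=H\theta+f_\omega'(\theta)^Te .
\end{equation}

The eigenvalues of $H_l$ lie in $\{\gamma,\gamma\pm\nm{\mu_l}\}$. Let $I=\{l:\nm{\mu_l}=\gamma\}$. For $l\notin I$, the block $H_l$ is invertible. For $l\in I$, it is positive semidefinite, and its kernel is spanned by $u_l=(1,\mu_l/\gamma)$. Write
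\[
\theta_l=s_lu_l+\nu_l\ \text{ with }\nu_l\perp u_l\quad(l\in I),\qquad\theta_l=\nu_l\quad(l\notin I).
\]
The coordinates of $\bar\theta$ are $\bar s$ and $\bar\nu=0$. Split $I$ into $I_+=\{l\in I:\bar s_l\ne0\}$ and $I_0=I\setminus I_+$. Near $\bar\theta$, the numbers $s_l$ with $l\in I_+$ are bounded away from zero. Put $\rho=\nm e+\nm\nu$, which tends to zero as $\theta\to\bar\theta$. By \eqref{eq:expansion}, $\mathcal E(\theta)\le C\rho^2$, so it suffices to bound $\rho$.

If $\nm{\mu_l}>\gamma$, then $\nabla_lP(\theta)=H_l\nu_l+O(\nm e\nm{\nu_l})$ with $H_l$ invertible, so $\nm{\nu_l}\le CG$ near $\bar\theta$. In every other block, $H_l$ is positive definite on the space in which $\nu_l$ varies. Therefore
\begin{equation}\label{eq:coercive}
\nm\nu^2\le C_1\ip\nu{H\nu}+C_2G^2
\end{equation}
for suitable constants $C_1,C_2>0$.

\emph{Step 2: A test direction.} Let $B_l$ be the symmetric bilinear map with $B_l(\theta_l,\theta_l)=\alpha_lD_lz_l$. Put
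\[
q_l=B_l(u_l,u_l)=\gamma^{-1}D_l\Pi_{J_l}D_l\bar r\quad(l\in I),\qquad e_0=\sum_{l\in I}(s_l^2-\bar s_l^2)q_l .
\]
Then $e=e_0+2\sum_{l\in I}s_lB_l(u_l,\nu_l)+\sum_lB_l(\nu_l,\nu_l)$, and so $\nm{e_0}\le C\rho$.

For $\delta\in\R^I$, define $d_l=\delta_lu_l+\nu_l$ if $l\in I$ and $d_l=\nu_l$ otherwise. Let $\zeta=\sum_{l\in I}2s_l\delta_lq_l-e_0$. By bilinearity,
\[
f_\omega'(\theta)d=2\sum_lB_l(\theta_l,d_l)=e+\zeta+2\sum_{l\in I}\delta_lB_l(u_l,\nu_l)+\sum_lB_l(\nu_l,\nu_l).
\]
Together with \eqref{eq:expansion}, this gives
\[
\ip{\nabla P(\theta)}d=\ip\nu{H\nu}+\nm e^2+\ip e\zeta+O\big((\nm\delta+\rho)\rho^2\big).
\]
The left-hand side is at most $G(\rho+\sqrt2\nm\delta)$. Both choices of $\delta$ below satisfy $\nm\delta\le C\sqrt\rho$, so the last term is $o(\rho^2)$. Using \eqref{eq:coercive} and Young's inequality, we obtain, near $\bar\theta$,
\begin{equation}\label{eq:master}
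\rho^2\le C\big(G^2+G\nm\delta+\nm\zeta^2\big).
\end{equation}

\emph{Step 3: Proof of (a).} The bound of \citet{Hoffman} states that the distance from a point to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the violation of the system at that point. The constant depends only on the coefficient matrix. We apply it to the following system in $t\in\R^I$:
\[
\sum_{l\in I}t_lq_l=e_0,\qquad0\le t_l\le s_l^2\quad(l\in I_0).
\]
Its coefficient matrix does not depend on $\theta$. It is solved by $t_l=s_l^2-\bar s_l^2$, and the origin violates only the equation. Hence it has a solution with $\nm t\le C\nm{e_0}\le C\rho$.

Set $\delta_l=t_l/(2s_l)$, with $\delta_l=0$ if $s_l=0$. Then $\zeta=0$. For $l\in I_+$, we have $|\delta_l|\le C\rho$. For $l\in I_0$, the constraint $0\le t_l\le s_l^2$ gives $|\delta_l|\le\frac12\sqrt{t_l}\le C\sqrt\rho$. Now \eqref{eq:master} reads $\rho^2\le C(G^2+G\sqrt\rho)$. Since $G$ is bounded near $\bar\theta$, this implies $\rho\le CG^{2/3}$.

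\emph{Step 4: Proof of (b) and (c).} Let $W$ be the span of $\{q_l:l\in I_+\}$, and let $\Pi_W$ be the orthogonal projection onto it. Write $\Pi_We_0=\sum_{l\in I_+}t_lq_l$ with $\nm t\le C\rho$. This time, set $\delta_l=t_l/(2s_l)$ on $I_+$ and $\delta_l=0$ on $I_0$. Then
\[
\nm\delta\le C\rho,\qquad\zeta=-\sum_{l\in I_0}s_l^2\,(q_l-\Pi_Wq_l),
\]
and \eqref{eq:master} yields $\rho^2\le C(G^2+\nm\zeta^2)$. For $l\in I_0$, we have $\bar\theta_l=0$ and $|s_l|\le\nm{\theta_l}$. This proves (b).

For (c), it is enough to show that $q_l\in W$ for all $l\in I_0$, since then $\zeta=0$. Suppose that $q_{l_0}\notin W$ for some $l_0\in I_0$. Choose a basis $q_{l_1},\dots,q_{l_p}$ of $W$ with indices in $I_+$, and put $Q_i=D_{l_i}\Pi_{J_{l_i}}D_{l_i}$ for $0\le i\le p$. The vectors $Q_i\bar r=\gamma q_{l_i}$ are linearly independent, and $\ip{\bar r}{Q_i\bar r}=\nm{\mu_{l_i}}^2=\gamma^2$. Moreover, $y-\bar r=\sum_{l\in I_+}\bar s_l^2q_l\in W$. Thus $y\in\Y$. \qed

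\subsection{Proof of Lemma~\ref{lem:decrease}}\label{app:decrease}

Every vector $\theta$ that occurs satisfies $\frac\gamma2\nm\theta^2\le F(\theta)\le F(\theta^0)$. An epoch consists of at most $N\mathcal K+1$ updates. Each lowers $F$ by at least $\gamma/4$ times its squared length. This holds for the moves by \eqref{eq:move}, and for the update of $\alpha$ by strong convexity. The decreases add up to $\Delta_k^2$, and the Cauchy--Schwarz inequality gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:shadow}}\label{app:shadow}

Fix a neuron $l$ and write $z=z_l^{k+1}$. The last step of its visit in epoch $k$ starts from some $z'$ and uses some $\tau\in\T(z')$. Let $d_j=\mathbf 1[z_j>0]$, and define
\[
J^0=\{j:z_j=0\},\qquad J^1=\{j:z_j\ne0,\ \tau_j\ne d_j\},\qquad D_l=\operatorname{diag}(d),\qquad J_l=J^0\cup J^1 .
\]
Doing this for every $l$ defines $\omega=\omega_k$. Clearly $f_\omega(\theta^{k+1})=f(\theta^{k+1})$, and thus $P_\omega(\theta^{k+1})=F(\theta^{k+1})$.

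\emph{Distance.} If $j\in J^1$, then $z_jz_j'\le0$, since otherwise $\tau_j=d_j$. Hence $|z_j|\le|z_j-z_j'|\le C\Delta_k$ by Lemma~\ref{lem:decrease}. The space $V_{J_l}$ is the kernel of the linear map $V\ni v\mapsto(v_j)_{j\in J_l}$, and there are finitely many such maps. So $\nm{z-\Pi_{J_l}z}\le C\Delta_k$, which proves the first inequality.

\emph{Gradient.} For $v\in V_{J^0}$ close to $z$, we have $\sigma(v)=D_lv$. Thus $S_\tau$ is smooth on $V_{J^0}$ near its minimizer $z$. Let $r'$ be the residual directly after the visit. Differentiating \eqref{eq:S} gives
\[
\ip{-\alpha_l^kD_lr'+\gamma z}{v}=-\sum_{j\in J^1}\beta_j^h(d_j-\tau_j)v_j\qquad(v\in V_{J^0}).
\]
By Lemma~\ref{lem:decrease}, replacing $\alpha_l^k$ and $r'$ by $\alpha_l^{k+1}$ and $r^{k+1}$ changes the left-hand side by $O(\Delta_k\nm v)$. That is,
\begin{equation}\label{eq:foc}
\ip{\nabla_{z_l}P_\omega(\theta^{k+1})}v=-\sum_{j\in J^1}\beta_j^h(d_j-\tau_j)v_j+O(\Delta_k\nm v)\qquad(v\in V_{J^0}),
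\end{equation}
where the gradient is now taken in $\Theta$. The sum vanishes for $v\in V_{J_l}$. Also, $\nabla_\alpha P_\omega(\theta^{k+1})=\nabla_\alpha F(\theta^{k+1})=0$. So the projection of $\nabla P_\omega(\theta^{k+1})$ onto $\Theta_\omega$ has norm at most $C\Delta_k$. The finitely many maps $\nabla P_\omega$ are Lipschitz on bounded sets, and the second inequality follows.

\emph{Value.} Apply \eqref{eq:foc} to $v=z-\Pi_{J_l}z$, which lies in $V_{J^0}$. For $j\in J^1$, we have $v_j=z_j$, and hence $(d_j-\tau_j)v_j=\sigma(z_j)-\tau_jz_j\ge0$. Since $\beta^h\ge0$, summing over $l$ gives
\[
\ip{\nabla P_\omega(\theta^{k+1})}{\theta^{k+1}-\tilde\theta^k}\le C\Delta_k^2 .
\]
Taylor's formula at $\theta^{k+1}$ now yields $P_\omega(\tilde\theta^k)\ge P_\omega(\theta^{k+1})-C\Delta_k^2$. \qed

\section{Global Convergence}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

We first show that
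\begin{equation}\label{eq:recursion}
E_{k+1}\le C\Delta_k^{4/3}\qquad\text{for all large }k .
\end{equation}
If not, there are indices $k_i\to\infty$ with $E_{k_i+1}>i\,\Delta_{k_i}^{4/3}$. Passing to a subsequence, we may assume that $\omega_{k_i}=\omega$ is constant and that $\tilde\theta^{k_i}\to\bar\theta\in\Theta_\omega$. Since $\Delta_k\to0$, Proposition~\ref{prop:shadow} gives $G_\omega(\bar\theta)=0$ and $\theta^{k_i+1}\to\bar\theta$. As $P_\omega(\theta^{k_i+1})=F(\theta^{k_i+1})$, we get $P_\omega(\bar\theta)=F_*$. By Propositions~\ref{prop:loj}(a) and~\ref{prop:shadow},
\[
E_{k_i+1}\le P_\omega(\tilde\theta^{k_i})-P_\omega(\bar\theta)+C\Delta_{k_i}^2\le C\Delta_{k_i}^{4/3}
\]
for large $i$. This is a contradiction, so \eqref{eq:recursion} holds.

The remainder is the usual argument \citep[cf.][]{AB}. If $E_k=0$ for some $k$, the run is constant from then on by Lemma~\ref{lem:decrease}. Assume therefore that $E_k>0$ for all $k$, and let $k$ be large.

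If $E_{k+1}\ge E_k/4$, then \eqref{eq:recursion} gives $E_k^{3/4}\le C\Delta_k$. By convexity of $t^{-1/2}$ and concavity of $t^{1/4}$,
\[
E_{k+1}^{-1/2}-E_k^{-1/2}\ge\frac{\Delta_k^2}{2E_k^{3/2}}\ge\frac1C,\qquad
E_k^{1/4}-E_{k+1}^{1/4}\ge\frac{\Delta_k^2}{4E_k^{3/4}}\ge\frac{\Delta_k}C .
\]
If $E_{k+1}<E_k/4$, the same two lower bounds hold. Indeed, the first difference is then at least $E_k^{-1/2}\ge E_0^{-1/2}$, and the second is at least $(1-2^{-1/2})E_k^{1/4}$, while $\Delta_k\le E_0^{1/4}E_k^{1/4}$.

Summing over $k$ gives $E_k=O(k^{-2})$ and $\sum_{i\ge k}\Delta_i\le CE_k^{1/4}$. By Lemma~\ref{lem:decrease}, the run has finite length. Its limit $\theta^*$ satisfies $F(\theta^*)=F_*$ and
\begin{equation}\label{eq:tail}
\nm{\theta^k-\theta^*}\le CE_k^{1/4}=O(k^{-1/2})
\end{equation}
for large $k$. \qed

\subsection{Proof of Theorem~\ref{thm:crit}}\label{app:crit}

By Theorem~\ref{thm:conv} and Lemma~\ref{lem:decrease}, all parameter vectors of epoch $k$ tend to $\theta^*$ as $k\to\infty$. The update of $\alpha$ gives
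\begin{equation}\label{eq:alpha}
\gamma\alpha_l^k=\ip{r^k}{\sigma(z_l^k)}\quad(k\ge1),\qquad\text{and so}\qquad\gamma\alpha_l^*=\ip{r^*}{\sigma(z_l^*)} .
\end{equation}

\emph{Step 1: Separating the neurons.} Define the piecewise linear functions
\[
\Phi_l(z)=-\alpha_l^*\ip{r^*}{\sigma(z)}+\gamma\ip{z_l^*}z,\qquad\Phi(\theta)=\sum_l\Phi_l(z_l).
\]
Expanding the squares in $F$ and using \eqref{eq:alpha}, we find $F(\theta)-F(\theta^*)=\Phi(\theta)-\Phi(\theta^*)+\mathcal R(\theta)$, where
\[
\mathcal R(\theta)=\tfrac12\nm{f(\theta)-f(\theta^*)}^2+\tfrac\gamma2\nm{\theta-\theta^*}^2-\sum_l(\alpha_l-\alpha_l^*)\ip{r^*}{\sigma(z_l)-\sigma(z_l^*)} .
\]
The function $\mathcal R$ is a sum of products of two locally Lipschitz functions that vanish at $\theta^*$. Its Lipschitz constant on the ball of radius $t$ around $\theta^*$ is thus $O(t)$. By \eqref{eq:sumrule}, $0\in\partial^L\Phi(\theta^*)$ implies $0\in\partial^LF(\theta^*)$. Since $\Phi$ is separable, (a) and (b) follow once we show that
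\begin{equation}\label{eq:goal}
\text{for every $l$, the point $z_l^*$ is a limit of local minimizers of $\Phi_l$ on $V$.}
\end{equation}

\emph{Step 2: Passing to the limit.} Fix $l$. Let $\beta^{g*}$ and $\beta^{h*}$ be the vectors \eqref{eq:beta} at $\theta^*$, and put
\[
\Phi_{l,\tau}(z)=\Phi_l(z)+\ip{\beta^{h*}}{\sigma(z)-\tau\circ z}.
\]
Then $\Phi_{l,\tau}(z)\ge\Phi_l(z)$, with equality if $\tau\in\T(z)$. The function $\Phi_{l,\tau}$ is positively homogeneous. It is also convex, because the coefficient of $\sigma(z)$ is $\beta^{h*}-\alpha_l^*r^*=\beta^{g*}+(\alpha_l^*)^2\sigma(z_l^*)\ge0$.

Consider points $z^{(k)}\in V$, indexed by an infinite set of epochs, that have a common sign vector and tend to $z_l^*$. We claim the following, where $\phi$ and $S_\tau$ belong to the visit to $l$ in epoch $k$.
\begin{enumerate}
\item[(i)] If each $z^{(k)}$ is a local minimizer of $\phi$, then each $z^{(k)}$ is a local minimizer of $\Phi_l$.
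\item[(ii)] If each $z^{(k)}$ minimizes $S_\tau$, with $\tau$ fixed, then $\Phi_{l,\tau}\ge0$ on $V$ and $\Phi_{l,\tau}(z^{(k)})=0$.
\end{enumerate}
Indeed, for $v\in V$, the directional derivative $\dot\sigma=\sigma'(z^{(k)};v)$ does not depend on $k$. In case (i),
\[
0\le\phi'(z^{(k)};v)=-\alpha_l^k\ip{R-\alpha_l^k\sigma(z^{(k)})}{\dot\sigma}+\gamma\ip{z^{(k)}}v\ \longrightarrow\ -\alpha_l^*\ip{r^*}{\dot\sigma}+\gamma\ip{z_l^*}v .
\]
The limit equals $\Phi_l'(z^{(k)};v)$ for every $k$ in the index set. A piecewise linear function with nonnegative directional derivatives at a point has a local minimum there, which proves (i). Adding the term $\ip{\beta^h}{\dot\sigma-\tau\circ v}$ shows in the same way that, in case (ii), $z^{(k)}$ is a local minimizer of $\Phi_{l,\tau}$. By convexity, it is a global minimizer, and by homogeneity, the minimum is zero.

\emph{Step 3: Proof of (a).} Among the infinitely many visits to $l$ that end at a local minimizer, infinitely many end with the same sign vector. Statement (i) gives \eqref{eq:goal}.

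\emph{Step 4: Proof of (b).} We use the conditional Borel--Cantelli lemma: adapted events occur infinitely often almost surely on the set where their conditional probabilities have a divergent sum \citep[Section~4.3]{Durrett}. Under the coin rule, each binary $\tau\in\T(z_l^k)$ is drawn with conditional probability at least $2^{-m}$. There are finitely many pairs $(l,\tau)$. So, almost surely, every binary $\tau$ that lies in $\T(z_l^k)$ for infinitely many $k$ is used in infinitely many steps on neuron $l$. The outputs of these steps tend to $z_l^*$. Applying (ii) to a subsequence with a common sign vector, we get $\Phi_{l,\tau}\ge0$ for every such $\tau$.

Now choose infinitely many epochs $k$ in which the last slope vector $\tau^0$ for neuron $l$ and the sign vector of $z_l^{k+1}$ are both constant. By (ii), $\Phi_l(z_l^{k+1})\le\Phi_{l,\tau^0}(z_l^{k+1})=0$. Fix one of these epochs, let $z$ be close to $z_l^{k+1}$, and choose a binary $\tau\in\T(z)\subseteq\T(z_l^{k+1})$. The set $\T(z_l^{k+1})$ is the same for all the chosen epochs, so the previous paragraph applies to $\tau$. Hence
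\[
\Phi_l(z)=\Phi_{l,\tau}(z)\ge0\ge\Phi_l(z_l^{k+1}),
\]
which proves \eqref{eq:goal}.

\emph{Step 5: Proof of (c).} For large $k$, every binary $\tau\in\T(z_l^*)$ is drawn in the trial for neuron $l$ with conditional probability at least $2^{-m}$. Applying the conditional Borel--Cantelli lemma to each of the finitely many pairs $(l,\tau)$, we see that almost surely all these vectors are drawn infinitely often.

Fix one of them. Along the corresponding epochs, the starting points $z$ of the trials tend to $z_l^*$, and the trial points $z^+$ tend to the minimizer $\hat z$ of the surrogate $S_\tau$ at $\theta^*$. Let $\phi^*$ be the block function at $\theta^*$. By \eqref{eq:dca},
\[
\phi^*(\hat z)\le\phi^*(z_l^*)-\tfrac\gamma2\nm{\hat z-z_l^*}^2 .
\]
If $\hat z\ne z_l^*$, the weaker test \eqref{eq:move} is passed in all sufficiently late epochs of this subsequence. The accepted moves then have lengths bounded away from zero, which contradicts Lemma~\ref{lem:decrease}. So $\hat z=z_l^*$. Statement (ii), applied to a subsequence, gives $\Phi_{l,\tau}\ge0$ and, by continuity, $\Phi_l(z_l^*)=\Phi_{l,\tau}(z_l^*)=0$.

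Every $z$ near $z_l^*$ has a binary $\tau\in\T(z)\subseteq\T(z_l^*)$. Hence $\Phi_l(z)\ge0=\Phi_l(z_l^*)$ near $z_l^*$. Since $\mathcal R(\theta)=O(\nm{\theta-\theta^*}^2)$, the point $\theta^*$ is Fr\'echet-critical.

It remains to prove local minimality. From $\Phi_l(z_l^*)=0$ and \eqref{eq:alpha}, we get $\nm{z_l^*}=|\alpha_l^*|$. So the function $\Lambda(\alpha,z)=\frac\gamma2(\alpha^2+\nm z^2)-\alpha\ip{r^*}{\sigma(z)}$ vanishes at each $\theta_l^*$, and
\[
F(\theta)-F(\theta^*)=\tfrac12\nm{f(\theta)-f(\theta^*)}^2+\sum_l\Lambda(\theta_l).
\]
If $\theta_l^*\ne0$, then $\Phi_l(z)\ge0$ implies $\operatorname{sign}(\alpha_l^*)\ip{r^*}{\sigma(z)}\le\gamma\nm z$ for $z$ near $z_l^*$. Thus $\Lambda(\theta_l)\ge\frac\gamma2(|\alpha_l|-\nm{z_l})^2\ge0$ near $\theta_l^*$. As $\Lambda(0)=0$, the claim follows. \qed

\section{Convergence Rates}

\subsection{Proof of Proposition~\ref{prop:vanish}}\label{app:vanish}

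We drop the index $l$. If $\alpha^k=0$ for some $k$, then $S_\tau=\frac\gamma2\nm\cdot^2$ in epoch $k$. This gives $z^{k+1}=0$ and, by \eqref{eq:alpha}, $\alpha^{k+1}=0$. The neuron is then zero forever, and there is nothing to prove. So let $\alpha^k\ne0$ for all $k$. By \eqref{eq:alpha}, $z^k\ne0$ for $k\ge1$.

\emph{Step 1: Rescaling.} For $k\ge1$, put
\[
a_k=|\alpha^k|,\quad\epsilon_k=\operatorname{sign}\alpha^k,\quad\hat z^k=\frac{z^k}{\nm{z^k}},\quad
c_k=\frac{a_k}{\nm{z^k}},\quad v^k=\frac{z^{k+1}}{a_k},\quad p_k=\nm{v^k}.
\]
Then
\begin{equation}\label{eq:ratio}
\frac{a_{k+1}}{a_k}=c_{k+1}p_k,\qquad\gamma c_k=\epsilon_k\ip{r^k}{\sigma(\hat z^k)}=|\ip{r^k}{\sigma(\hat z^k)}| .
\end{equation}
In particular, $(c_k)$ is bounded. Let $R_k$ be the vector $R$ at the visit in epoch $k$. Lemma~\ref{lem:decrease} gives
\begin{equation}\label{eq:Rk}
\nm{R_k-r^k}+\nm{R_k-r^{k+1}}\le C(\Delta_k+a_k\nm{z^k})\to0 .
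\end{equation}
Let $\tau^k$ be the last slope vector of the visit. We rescale the block function and the last surrogate:
\[
\psi_k(v)=\frac{\phi(a_kv)}{a_k^2}=-\epsilon_k\ip{R_k}{\sigma(v)}+\frac{a_k^2}2\nm{\sigma(v)}^2+\frac\gamma2\nm v^2,\qquad
\Psi_k(v)=\frac{S_{\tau^k}(a_kv)}{a_k^2}.
\]
The point $v^k$ minimizes $\Psi_k$ on $V$. The function $\Psi_k$ has the form of the second line of \eqref{eq:S}, with $\beta^g$ and $\beta^h$ divided by $a_k$. By \eqref{eq:beta}, these coefficients converge along each of the finitely many subsequences on which $(\epsilon_k,\tau^k)$ is constant. The minimizers converge along these subsequences too. Hence $(v^k)$ is bounded and has only finitely many cluster points.

\emph{Step 2: The sequences $(c_k)$ and $(p_k)$ have a common limit.} For $t\ge0$, the function $t\mapsto\Psi_k(tv^k)$ is a quadratic polynomial without constant term, and it is minimal at $t=1$. Therefore
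\begin{equation}\label{eq:kappa}
\Psi_k(v^k)=-\kappa_k,\qquad\kappa_k=\tfrac12\big(\gamma p_k^2+a_k^2\nm{\sigma(v^k)}^2\big).
\end{equation}
Since $\psi_k\le\Psi_k$, we get $\epsilon_k\ip{R_k}{\sigma(v^k)}\ge2\kappa_k\ge\gamma p_k^2$. Dividing by $\gamma p_k$ and using \eqref{eq:ratio} yields
\begin{equation}\label{eq:cp}
c_{k+1}\ge p_k-\gamma^{-1}\nm{R_k-r^{k+1}} .
\end{equation}

The first surrogate of the visit agrees with $\phi$ on the ray through $z^k$. Its rescaled minimum is thus at most $\psi_k(c_k\hat z^k)=-\frac\gamma2c_k^2+o(1)$. By \eqref{eq:dca} and \eqref{eq:move}, the minimum of the last surrogate is at most that of the first. With \eqref{eq:kappa}, this gives
\begin{equation}\label{eq:pc}
p_k\ge c_k-o(1).
\end{equation}
From \eqref{eq:cp} and \eqref{eq:pc}, we obtain $p_{k+1}\ge p_k-o(1)$. The bounded sequence $(p_k)$ has finitely many cluster points. Let $c$ be the largest. For large $k$, every $p_k$ is close to a cluster point, and if $p_k$ is close to $c$, then $p_{k+1}$ cannot be close to a smaller one. Hence $p_k\to c$, and \eqref{eq:cp} and \eqref{eq:pc} give $c_k\to c$.

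By \eqref{eq:ratio}, $a_{k+1}/a_k\to c^2$. Since $a_k\to0$, we have $c\le1$. The neuron is slow exactly if $c=1$. If $c<1$, then $a_k$ and $\nm{z^{k+1}}=p_ka_k$ tend to zero R-linearly. It remains to prove \eqref{eq:slow} for $c=1$.

\emph{Step 3: The slow case.} The rescaled starting point of the visit is $\hat z^k/c_k$, and $\psi_k(\hat z^k/c_k)\to-\gamma/2$ by \eqref{eq:ratio} and \eqref{eq:Rk}. At the end point,
\[
-\kappa_k\ge\psi_k(v^k)\ge-\gamma p_kc_{k+1}+\tfrac\gamma2p_k^2-o(1),
\]
so $\psi_k(v^k)\to-\gamma/2$ as well. The total decrease of $\psi_k$ during the visit therefore tends to zero. By \eqref{eq:move}, the rescaled starting point $u^k$ of the last step satisfies $\nm{u^k-v^k}\to0$.

Let $\bar v^k$ be a cluster point of $(v^k)$ nearest to $v^k$. These points are unit vectors from a finite set, and both $v^k-\bar v^k$ and $u^k-\bar v^k$ tend to zero. This has two consequences for large $k$. First, $\tau^k\in\T(u^k)\subseteq\T(\bar v^k)$, so $\Psi_k(\bar v^k)=\psi_k(\bar v^k)$. Second, the numbers $\epsilon_k\ip{r^*}{\sigma(\bar v^k)}$ take finitely many values and tend to $\gamma$, because $\psi_k(v^k)\to-\gamma/2$. So they eventually equal $\gamma$. We conclude that
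\[
-\tfrac12(\gamma+a_k^2)p_k^2\le-\kappa_k=\Psi_k(v^k)\le\psi_k(\bar v^k)\le-\tfrac\gamma2+\nm{R_k-r^*}+\tfrac12a_k^2 .
\]

Put $\eta_k=\Delta_k+\nm{r^k-r^*}+a_k^2$. Since $\nm{z^k}=a_k/c_k\le Ca_k$, estimate \eqref{eq:Rk} bounds both $\nm{R_k-r^*}$ and $\nm{R_k-r^{k+1}}$ by $C\eta_k$. Hence $p_k^2\ge1-C\eta_k$. Finally, \eqref{eq:ratio} and \eqref{eq:cp} give $a_{k+1}/a_k\ge p_k^2-C\eta_k\ge1-C\eta_k$. \qed

\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

Let $U_k=\sum_{l:\,\theta_l^*=0}\nm{\theta_l^k}^2$. If a pattern $\omega$ occurs infinitely often among the $\omega_k$, then Proposition~\ref{prop:shadow} gives $\theta^*\in\Theta_\omega$, $G_\omega(\theta^*)=0$, and $f_\omega(\theta^*)=f(\theta^*)$. For large $k$, only such patterns occur. We apply Proposition~\ref{prop:loj}(b) with $\bar\theta=\theta^*$ and $\theta=\tilde\theta^k$, and note that $\nm{\tilde\theta_l^k}\le\nm{\theta_l^{k+1}}$. Together with Proposition~\ref{prop:shadow}, this gives
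\begin{equation}\label{eq:refined}
E_{k+1}+\nm{r^{k+1}-r^*}^2\le C\big(\Delta_k^2+U_{k+1}^2\big)
\end{equation}
for large $k$. Since $\Delta_k^2=E_k-E_{k+1}$, there is a $q\in(0,1)$ with
\begin{equation}\label{eq:contraction}
E_{k+1}\le qE_k+U_{k+1}^2 .
\end{equation}

\emph{Case 1: No neuron is slow.} By Proposition~\ref{prop:vanish}, $U_k\to0$ R-linearly. So \eqref{eq:contraction} gives $E_k=O(\lambda^{2k})$ for some $\lambda\in(0,1)$. By Lemma~\ref{lem:decrease}, $\nm{\theta^k-\theta^*}\le C\sum_{i\ge k}E_i^{1/2}=O(\lambda^k)$. This is (L).

\emph{Case 2: Some neuron is slow.} Let $A_k>0$ be the sum of $|\alpha_l^k|^2$ over the slow neurons. By Proposition~\ref{prop:vanish}, $A_{k+1}/A_k\to1$, so every R-linearly vanishing sequence is $o(A_k)$. As $\nm{z_l^k}/|\alpha_l^k|\to1$ for slow neurons, it follows that $U_k\le CA_k$. Dividing \eqref{eq:contraction} by $A_{k+1}^2$ gives
\[
\frac{E_{k+1}}{A_{k+1}^2}\le(q+o(1))\frac{E_k}{A_k^2}+C .
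\]
Hence $E_k\le CA_k^2$, and so $\Delta_k\le CA_k$. By \eqref{eq:refined}, we also have $\nm{r^k-r^*}\le C(\Delta_{k-1}+U_k)\le CA_k$.

Inserting these bounds into \eqref{eq:slow} yields $A_{k+1}\ge A_k(1-CA_k)$ for large $k$. Since $A_k\to0$, this implies $A_{k+1}^{-1}\le A_k^{-1}+C$. Therefore
\[
\nm{\theta^k-\theta^*}^2\ge A_k\ge\frac1{Ck}.
\]
By \eqref{eq:tail}, $E_k\ge C^{-1}\nm{\theta^k-\theta^*}^4\ge C^{-1}k^{-2}$. Theorem~\ref{thm:conv} provides the matching upper bounds. This is (S).

The statements (L) and (S) exclude each other. Finally, let $y\notin\Y$. Then Proposition~\ref{prop:loj}(c) gives \eqref{eq:refined} and \eqref{eq:contraction} without the term $U_{k+1}^2$, and (L) follows as in Case~1. \qed

\subsection{Proof of Proposition~\ref{prop:KL}}\label{app:KL}

Each $\theta\in\Theta$ has its own pattern $\omega(\theta)$, in which $D_l$ marks the positive entries of $z_l$ and $J_l$ is the set of its zero entries. With $\omega=\omega(\theta)$, we have $F=P_\omega$ on a neighborhood of $\theta$ in $\Theta_\omega$. We claim that
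\begin{equation}\label{eq:projection}
G_\omega(\theta)\le\dist(0,\partial^LF(\theta)).
\end{equation}
Let $v^i\in\partial^FF(\theta^i)$ with $\theta^i\to\theta$ and $v^i\to v$. We may assume that $\omega(\theta^i)=\omega'$ is constant. Nonzero entries keep their signs near $\theta$, so $\Theta_\omega\subseteq\Theta_{\omega'}$ and $P_{\omega'}=P_\omega$ on $\Theta_\omega$. For $d\in\Theta_\omega$, the function $F$ is smooth along the line through $\theta^i$ with direction $d$, near $\theta^i$. Hence $\ip{v^i}d=\ip{\nabla P_{\omega'}(\theta^i)}d$. In the limit, $\ip vd=\ip{\nabla P_\omega(\theta)}d$, which proves \eqref{eq:projection}.

In a small neighborhood of $\bar\theta$, the only patterns $\omega(\theta)$ are those that occur arbitrarily close to $\bar\theta$. For each of these, $\bar\theta\in\Theta_\omega$ and $P_\omega(\bar\theta)=F(\bar\theta)$. The inequality $|P_\omega(\theta)-P_\omega(\bar\theta)|^{3/4}\le CG_\omega(\theta)$ holds near $\bar\theta$ by continuity if $G_\omega(\bar\theta)>0$, and by Proposition~\ref{prop:loj}(a) otherwise. With \eqref{eq:projection}, this proves \eqref{eq:KL} for $\xi=3/4$.

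Now let $\bar\theta$ be limiting-critical, and let $d$ be the unit vector in the direction of $\alpha_1$. For all $\theta$,
\[
F(\theta+td)-F(\theta)=t\big(\gamma\alpha_1-\ip{r(\theta)}{\sigma(z_1)}\big)+\tfrac{t^2}2\big(\gamma+\nm{\sigma(z_1)}^2\big).
\]
At $\bar\theta$, the linear term vanishes by \eqref{eq:projection}. So $F(\bar\theta+td)-F(\bar\theta)\ge\gamma t^2/2$. For $|t|\le1$, the right-hand side of the display is $C|t|$-Lipschitz in $\theta$ near $\bar\theta$. Thus \eqref{eq:sumrule} gives $\dist(0,\partial^LF(\bar\theta+td))\le C|t|$. Letting $t\to0$ shows that \eqref{eq:KL} requires $\xi\ge1/2$. \qed

\end{document}
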